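\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\LARGE The Generalized Free Energy of the\bigskip\\
Toda Chain: an Elementary Proof}\bigskip\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}. We consider the generalized Gibbs ensembles of the periodic Toda chain at
positive pressure, for a class of confining potentials which contains all confining polynomials. We give a
short proof of Spohn's theorem: the free energy equals the chemical potential of a mean-field log-gas, and
the density of states of the Lax matrix is the pressure derivative of the log-gas density. The proof rests
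on one integration by parts and Jensen's inequality, and uses neither transfer operators nor large deviation
principles. For $N$ sites it determines the free energy per site up to $O(N^{-1}\log N)$.

\section{Introduction}
\label{sec1}

The hydrodynamics of an integrable many-body system is built from its stationary states. These are the
generalized Gibbs ensembles (GGE), labelled by a whole function rather than by a few parameters, and the
first task is to find their free energy \cite{CDY16,D19}. For the classical Toda chain the label consists of
a pressure $P>0$ and a confining potential $V$, which is evaluated on the Lax matrix. Unless $V$ is
quadratic the matrix elements interact, and there is no evident reason for the free energy to be computable.

For polynomial $V$ the problem was solved by Spohn \cite{S20}. One minimizes the mean-field free energy of
the log-gas over densities of mass $P$. The Lagrange multiplier is then the Toda free energy, and the
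$P$-derivative of the minimizer is the density of states (DOS) of the Lax matrix. Spohn noticed that the
Dumitriu-Edelman matrix \cite{DE02} describes a Toda chain whose pressure grows linearly from bond to bond.
His proof applies the Perron-Frobenius theorem to a transfer operator, follows the top eigenvalue along this
ramp by perturbation theory, invokes the mean-field limit of the log-gas, and differentiates the outcome.
Mazzuca and Memin \cite{MM23} work out the transfer operator method in detail, including the end of the ramp
where the pressure vanishes, and obtain a central limit theorem. Guionnet and Memin \cite{GM22} give a second
proof, through large deviation principles for the Lax matrix, the ramp, and the log-gas. It covers continuous
potentials asymptotic to an even power. At fixed total stretch, Grava, Guionnet, Kozlowski, and Little
\cite{GGKL26} derive an explicit rate function by separation of variables.

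In this note we keep Spohn's ramp, but compare only its last few sites with the Toda chain. Take a ramp
which reaches pressure $P$ after $N^2$ sites and continue it for $N$ more. Moving one end of a single bond
closes these $N$ sites into a Toda ring. By Jensen's inequality the cost in free energy is bounded
independently of $N$, provided that the matrix elements have bounded moments, and this follows from the
equipartition theorem applied to one row of the matrix. On the other hand, adding $N$ sites to the ramp
means adding $N$ particles to the log-gas. Hence the free energy per site is the chemical potential.

No spectral gap, no law of large numbers for the log-gas, and no prior knowledge of a thermodynamic limit
is needed. We quote only textbook results. In particular the Dumitriu-Edelman formula and the
differentiability of the minimizer are proved, in the Appendix. The conclusions are collected in
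Theorem 4.1. They hold for all $P>0$ and all potentials satisfying the growth condition \eqref{A} below,
which includes those of \cite{S20}.

\section{GGE and local equipartition}
\label{sec2}

The Toda ring with $N\geq 3$ sites has momenta $b_j\in\R$ and stretches $r_j\in\R$, with $j$ taken modulo
$N$. Set $a_j=\ee^{-r_j/2}$. The Lax matrix $L_N$ is the real symmetric matrix with
\begin{equation}\label{lax}
(L_N)_{j,j}=b_j,\qquad (L_N)_{j,j+1}=(L_N)_{j+1,j}=a_j,
\end{equation}
and zeros elsewhere. The conserved fields have the densities $r_j$ and $Q^{[m]}_j=(L_N^m)_{j,j}$,
$m\geq1$. The GGE, with average $\langle\cdot\rangle_N$, is defined by the partition function
\begin{equation}\label{gge}
Z_N(V,P)=\int_{\R^{2N}}\dd r\,\dd b\,\exp\Big[-\tr V(L_N)-P\sum_{j=1}^N r_j\Big],\qquad P>0 .
\end{equation}
We assume that, for some $c,C>0$ and some integer $d\geq1$,
\begin{equation}\label{A}
V\in C^1(\R),\qquad xV'(x)\geq cx^2-C,\qquad |V'(x)|\leq C(1+x^{2d}).
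\end{equation}
This holds for every nonconstant polynomial of even degree with positive leading coefficient, and it
persists under adding a function from $C^1_\mathrm{c}(\R)$. It implies $V(x)\geq c'x^2-C'$ with $c'>0$, so
that \eqref{gge} is finite. Constants may change from line to line and may depend on $V$ and $P$, but never
on the number of sites.

We will also meet open chains, where the bond between the last and the first site is absent, and pressures
which vary from bond to bond. So let $A$ be the matrix \eqref{lax} of a ring or of an open chain, and let
$\langle\cdot\rangle$ be the normalized average with weight $\ee^{-H}\dd r\,\dd b$, where
\begin{equation}\label{H}
H=\tr V(A)+\sum_j P_jr_j,\qquad 0<P_j\leq 2P .
\end{equation}
Terms which refer to an absent bond are always omitted. The size of row $j$ is measured by
$s_j=(A^2)_{j,j}=a_{j-1}^2+b_j^2+a_j^2$.
\bigskip\\
\textbf{Proposition 2.1}. \textit{Assume \eqref{A}. Uniformly in the number of sites, in the pressures, and
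in $j$, one has $\langle s_j^k\rangle\leq C_k$ for all $k\geq1$, and $\langle r_j^2\rangle\leq C$ whenever
$P_j\geq P$.}
\bigskip\\
\textit{Proof}. The differential of $\tr V(A)$ is $\tr[V'(A)\,\dd A]$. Therefore
\begin{equation}\label{dH}
\partial_{b_j}H=V'(A)_{j,j},\qquad \partial_{r_j}H=P_j-a_jV'(A)_{j,j+1}.
\end{equation}
The vector field $D=b_j\partial_{b_j}-\partial_{r_j}-\partial_{r_{j-1}}$ has divergence $1$ and satisfies
\begin{equation*}
DH=\big(AV'(A)\big)_{j,j}-P_j-P_{j-1},\qquad Ds_j\leq 2s_j .
\end{equation*}
Integration by parts gives $\langle g\,DH\rangle=\langle g\rangle+\langle Dg\rangle$ for every polynomial $g$
in $a,b,r$. There are no boundary terms, since $\tr V(A)\geq c'\tr A^2-\mathit{const}$ and all pressures are
positive. By \eqref{A} and the spectral theorem, $(AV'(A))_{j,j}\geq cs_j-C$. The choice $g=s_j^k$ thus yields
\begin{equation}\label{rec}
c\,\langle s_j^{k+1}\rangle\leq (C+4P+1+2k)\,\langle s_j^k\rangle,\qquad k\geq0,
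\end{equation}
and the first claim follows by induction.

We note a consequence. Let $B$ be a symmetric matrix with at most four nonzero entries per row, at fixed
positions, each bounded in modulus by a fixed one of the $a_i,|b_i|$. Then $(B^{2k})_{j,j}$ is a sum of at
most $4^{2k}$ products of $2k$ entries. By H\"older's inequality and \eqref{A},
\begin{equation}\label{B}
\langle (B^{2k})_{j,j}\rangle\leq C_k,\qquad
\big\langle |V'(B)_{i,j}|^2\big\rangle\leq\big\langle (V'(B)^2)_{j,j}\big\rangle
\leq C\big\langle 1+(B^{4d})_{j,j}\big\rangle\leq C .
\end{equation}

For the second claim we integrate by parts in $r_j$ alone,
\begin{equation*}
P_j\langle r_j^2\rangle=2\langle r_j\rangle+\langle r_j^2a_jV'(A)_{j,j+1}\rangle .
\end{equation*}
Since $r_j^2a_j\leq C(1+a_j^2)$, the last term is bounded by \eqref{B} and the Schwarz inequality. Hence
$P\langle r_j^2\rangle\leq 2\langle r_j^2\rangle^{1/2}+C$, as required. \hfill$\Box$
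\bigskip

The bound \eqref{rec} does not deteriorate as pressures tend to zero. For this reason the foot of the ramp
will need no separate treatment.

\section{Pressure ramp, log-gas, free energy}
\label{sec3}

We write $Ug(x)=\int\dd y\,\log|x-y|\,g(y)$. Integrals without further specification are over $\R$ with
Lebesgue measure. The mean-field free energy of the log-gas is
\begin{equation}\label{F}
\cF(\varrho)=\int V\varrho-\int\varrho\,U\varrho+\int\varrho\log\varrho ,
\end{equation}
defined for those $\varrho\geq0$ for which the three integrals converge absolutely, the second one as a
double integral. Let $E$ and $X_V$ be the Banach spaces of continuous functions with norms
$\sup\ee^{|x|}|g(x)|$ and $\|f\|_V=\sup|f|/(1+|V|)$, respectively.
\bigskip\\
\textbf{Proposition 3.1}. \textit{Let $V$ be continuous, polynomially bounded, and $V(x)\geq c'x^2-C'$ with
$c'>0$. For each $P>0$ the functional $\cF$ has a unique minimizer $\varrho_P$ under the constraint
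$\int\varrho=P$. It is positive, belongs to $E$, and satisfies
\begin{equation}\label{EL}
V-2U\varrho_P+\log\varrho_P=\lambda
\end{equation}
with a constant $\lambda=\lambda(V,P)$. If $V$ is replaced by $V+f$, then $(\varrho_P,\lambda)\in E\times\R$
is real analytic in $(f,P)\in X_V\times(0,\infty)$ near $f=0$.}
\bigskip

The proof is in the Appendix. For fixed $V$ we simply write $\lambda(P)$. Let
$\Phi(P)=\cF(\varrho_P)-P$. If both the mass $P$ and the potential $V+tf$ are varied, then by \eqref{EL} the
minimum of $\cF$ has the differential $(\lambda+1)\,\dd P+(\int f\varrho_P)\,\dd t$. Differentiating under
the integrals is allowed because, locally uniformly in $(t,P)$, the derivatives of $\varrho_P$ are bounded
in $E$ and $\log\varrho_P$ is polynomially bounded. Equating mixed derivatives, one finds
\begin{equation}\label{maxwell}
\Phi'(P)=\lambda(P),\qquad \partial_t\lambda(V+tf,P)\big|_{t=0}=\int f\,\partial_P\varrho_P .
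\end{equation}

We return to the assumption \eqref{A}. The ramp of slope $\eps>0$ is the open chain with $n$ sites and
pressure $j\eps$ on the bond $(j,j+1)$. Its matrix is denoted by $T_n$ and its partition function by
\begin{equation}\label{Y}
Y_n=\int_{\R^{2n-1}}\dd r\,\dd b\,\exp\Big[-\tr V(T_n)-\sum_{j=1}^{n-1}j\eps\,r_j\Big].
\end{equation}
A change of variables, also carried out in the Appendix, turns it into a log-gas.
\bigskip\\
\textbf{Proposition 3.2}. \cite{DE02,KRV16} \textit{For $n\geq2$ and $\eps>0$,}
\begin{equation}\label{DE}
Y_n=\frac{\Gamma(\eps)^n}{n!\,\Gamma(n\eps)}\int_{\R^n}\dd x\,
\exp\Big[-\sum_{i}V(x_i)+\eps\sum_{i\neq j}\log|x_i-x_j|\Big].
\end{equation}
\medskip

The free energy now follows from two estimates.
\medskip\\
\textit{(i) Splitting off a ring}. Let $n=N^2$ and $\eps=P/N^2$. We claim that
\begin{equation}\label{split}
\log Y_{n+N}=\log Y_n+\log Z_N(V,P)+O(1).
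\end{equation}
In $T=T_{n+N}$ the entry $a_n$ links site $n+1$ to site $n$. Let $M$ be the matrix in which it links site
$n+1$ to site $n+N$ instead. Then $M$ is the direct sum of $T_n$ and the Lax matrix of a ring on the sites
$n+1,\dots,n+N$. The two energies
\begin{equation*}
H_1=\tr V(T)+\sum_{j=1}^{n+N-1}j\eps\,r_j,\qquad
H_0=\tr V(M)+\sum_{j=1}^{n+N-1}\min(j\eps,P)\,r_j
\end{equation*}
are functions of the same variables, with partition functions $Y_{n+N}$ and $Y_nZ_N$. Jensen's inequality,
used once for each of the two averages, gives the Gibbs-Bogoliubov bounds
\begin{equation}\label{GB}
\langle H_1-H_0\rangle_{H_1}\leq\log\frac{Y_nZ_N}{Y_{n+N}}\leq\langle H_1-H_0\rangle_{H_0}.
\end{equation}
With $B_t=tT+(1-t)M$ one has
\begin{equation}\label{diff}
H_1-H_0=2a_n\int_0^1\dd t\,\big(V'(B_t)_{n,n+1}-V'(B_t)_{n+N,n+1}\big)+\eps\sum_{i=0}^{N-1}i\,r_{n+i}.
\end{equation}
All pressures are at most $2P$, and those with $j\geq n$ are at least $P$. Thus Proposition 2.1 applies to
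$H_1$ and to both independent parts of $H_0$. Under either average the first term of \eqref{diff} is $O(1)$
by \eqref{B} and the Schwarz inequality. So is the second, since $\eps\sum_{i<N} i\leq P/2$. This proves
\eqref{split}.
\medskip\\
\textit{(ii) Evaluating the ramp}. We claim that, uniformly for $\alpha=n\eps\in[P,2P]$,
\begin{equation}\label{gas}
\log Y_n=-\eps^{-1}\Phi(n\eps)+O(\log n).
\end{equation}
Let $\rho=\varrho_\alpha/\alpha$ and let $\mathbb{E}$ be the average over independent $x_1,\dots,x_n$ with
density $\rho$. We use \eqref{EL} to eliminate $V$ from \eqref{DE}. Since
$\cF(\varrho_\alpha)=\alpha\lambda(\alpha)+\alpha^2\int\rho\,U\rho$, the result is the identity
\begin{equation}\label{exact}
Y_n=\frac{\Gamma(1+\eps)^n\,n^n}{n!\,\Gamma(\alpha)}\,\ee^{-\cF(\varrho_\alpha)/\eps}\,
\mathbb{E}\big(\ee^{\eps G}\big),
\end{equation}
where
\begin{equation*}
G=\sum_{i\neq j}\log|x_i-x_j|-2n\sum_iU\rho(x_i)+n^2\!\int\rho\,U\rho .
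\end{equation*}
By Stirling's formula the logarithm of the fraction in \eqref{exact} is $n+O(\log n)$, and $n=\alpha/\eps$.
It remains to show that $\log\mathbb{E}(\ee^{\eps G})=O(\log n)$. Jensen's inequality gives the lower bound
$\eps\,\mathbb{E}(G)=-\alpha\int\rho\,U\rho=O(1)$.

For the upper bound we follow Onsager \cite{O39} and smooth the interaction. For $\eta>0$ set
\begin{equation*}
l_\eta(x)=\tfrac12\log(x^2+\eta^2)=\log\eta+\int_0^\infty\frac{\dd s}{s}\,\ee^{-\eta s}(1-\cos sx).
\end{equation*}
Then $l_\eta(x)-\log|x|$ is positive and has integral $\pi\eta$. For a signed measure $\mu$ with total mass
zero and finite first absolute moment,
\begin{equation}\label{neg}
\iint\mu(\dd x)\mu(\dd y)\,l_\eta(x-y)=-\int_0^\infty\frac{\dd s}{s}\,\ee^{-\eta s}|\hat\mu(s)|^2\leq0 .
\end{equation}
For $\mu=\sum_i\delta_{x_i}-n\rho\,\dd x$ the left side is at least
$G+n\log\eta-2\pi\eta n^2\|\rho\|_\infty$. Choosing $\eta=1/n$, we obtain the pointwise bound
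$\eps G\leq\alpha\log n+2\pi\|\varrho_\alpha\|_\infty$, and \eqref{gas} follows.
\medskip

Inserting \eqref{gas} twice in \eqref{split} and using $\Phi'=\lambda$, we arrive at
\begin{equation}\label{main}
-\log Z_N(V,P)=\frac{N^2}{P}\Big(\Phi\big(P+\tfrac{P}{N}\big)-\Phi(P)\Big)+O(\log N)
=N\lambda(V,P)+O(\log N).
\end{equation}

\section{Density of states, GGE averages}
\label{sec4}

Let $\nu_N$ be the empirical distribution of the eigenvalues of $L_N$ and set $\nu=\partial_P\varrho_P\in E$.
Note that $\int\nu=1$. For $f\in C^1_\mathrm{c}(\R)$ the potential $V+tf$ satisfies \eqref{A}. Hence, by
\eqref{main} and \eqref{maxwell},
\begin{equation}\label{laplace}
\lim_{N\to\infty}\frac1N\log\big\langle\ee^{-tN\int f\,\dd\nu_N}\big\rangle_N
=\lambda(V,P)-\lambda(V+tf,P)=-t\int f\nu+O(t^2).
\end{equation}
We apply the exponential Chebyshev inequality with small $t$ of either sign. For each $\delta>0$ the event
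$|\int f\,\dd\nu_N-\int f\nu|>\delta$ then has a probability which is exponentially small in $N$. By the
Borel-Cantelli lemma, used for a countable dense set of $f$, almost surely $\nu_N\to\nu\,\dd x$ vaguely, no
matter how the ensembles for different $N$ are coupled. In particular $\nu\geq0$. Since $\int\nu=1$, the
convergence is weak.

The averaged measures $\langle\nu_N\rangle_N$ converge weakly as well. By cyclic invariance their $m$-th
moment is $\langle Q_1^{[m]}\rangle_N$, and by \eqref{B} each even moment is bounded in $N$. Therefore all
moments converge to those of $\nu$.

Next we consider the stretch. By H\"older's inequality $-N^{-1}\log Z_N$ is concave in $P$, and its
derivative is $\langle r_1\rangle_N$. The limit $\lambda(P)$ is differentiable, which forces the derivatives
to converge to $\lambda'(P)$. Finally, on the set where all $|b_j|\leq1$ and $r_j\geq-1$ one has
$\|L_N\|\leq5$. Restricting \eqref{gge} to this set gives
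\begin{equation*}
\lambda(P)\leq\max_{|x|\leq5}V(x)+\log P-P .
\end{equation*}
So $\lambda$ tends to $-\infty$ at both ends of $(0,\infty)$. Being concave and analytic, it has exactly one
critical point, $P_\mathrm{c}$. On either side of $P_\mathrm{c}$ one may use $\lambda$ as parameter in place
of $P$, and then $\partial_\lambda\varrho=\nu/\lambda'(P)$.

We have established the main result of \cite{S20}, with an error bound added.
\bigskip\\
\textbf{Theorem 4.1}. \textit{Let $P>0$ and let $V$ satisfy \eqref{A}, for example a nonconstant polynomial
of even degree with positive leading coefficient. Let $\varrho_P$ be the minimizer of \eqref{F} with mass $P$
and $\lambda(P)$ the constant in \eqref{EL}. Both are real analytic in $P$, and the following holds.}
\smallskip\\
(a) \textit{The Toda free energy exists and equals $\lambda(P)=\partial_P\cF(\varrho_P)-1$. More precisely,}
\begin{equation}
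-\frac1N\log Z_N(V,P)=\lambda(P)+O\Big(\frac{\log N}{N}\Big).
\end{equation}
(b) \textit{$\partial_P\varrho_P$ is a probability density. Almost surely, the empirical eigenvalue
distribution of $L_N$ converges weakly to $\partial_P\varrho_P(x)\,\dd x$.}
\smallskip\\
(c) \textit{For all $m\geq1$,}
\begin{equation}\label{averages}
\lim_{N\to\infty}\langle Q^{[m]}_1\rangle_N=\int\dd x\,x^m\,\partial_P\varrho_P(x),\qquad
\lim_{N\to\infty}\langle r_1\rangle_N=\lambda'(P).
\end{equation}
(d) \textit{$\lambda'$ vanishes at exactly one pressure $P_\mathrm{c}$. On each of the branches
$P<P_\mathrm{c}$ and $P>P_\mathrm{c}$ one has $\lambda'(P)=\big(\int\partial_\lambda\varrho\big)^{-1}$.}
\bigskip

By Proposition 2.1 and \eqref{B}, the local marginals of the GGE are tight and $Q^{[m]}_1$, $r_1$ have
bounded second moments. Thus \eqref{averages} also gives their expectations in any infinite volume limit of
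the GGE.

\section{Conclusions}
\label{sec5}

The equality of free energy and chemical potential is already visible at finite $N$, in \eqref{split}. The
only information on the Toda chain which enters there is the moment bound \eqref{rec}. Accordingly, our
argument says nothing about the uniqueness and mixing of the infinite volume measure or about Gaussian
fluctuations. For these we refer to the transfer operator analysis in \cite{S20,MM23}.

On the other hand, we never used that the interaction has finite range, and the potentials of \cite{GM22} are
reached by monotonicity. Let $V$ be continuous with $V(x)/x^{2d}\to\kappa>0$ as $|x|\to\infty$, for an integer
$d\geq1$. Given $0<\delta<\kappa$, choose $g\in C^1_\mathrm{c}(\R)$ with
$|V-\kappa x^{2d}-g|\leq\delta(1+x^{2d})$. The potentials $V_\pm=\kappa x^{2d}+g\pm\delta(1+x^{2d})$ satisfy
\eqref{A}, and
\begin{equation*}
Z_N(V_+,P)\leq Z_N(V,P)\leq Z_N(V_-,P),\qquad \|V_\pm-V\|_V=O(\delta).
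\end{equation*}
By \eqref{main} and Proposition 3.1, $-N^{-1}\log Z_N(V,P)\to\lambda(V,P)$, now without a rate. This class of
potentials is stable under adding functions from $C^1_\mathrm{c}(\R)$. Hence (b), (d), and the limit of the
stretch in (c) remain valid for it, with the same proofs.

\appendix
\section{Appendix: minimizer, spectral coordinates}
\label{app}

\textit{Proof of Proposition 3.1}. Existence and uniqueness of the minimizer are known. Lipschitz dependence
on $P$ is proved in \cite{GM22}, and the dependence on the potential is studied in \cite{DG24}. We obtain all
we need from one fixed point equation, after mapping the line to the circle as in \cite{H12}.

Let $\psi(x)=\log(1+x^2)$ and let $K$ be the integral operator with kernel
\begin{equation*}
k(x,y)=\psi(x)+\psi(y)-2\log|x-y|=-\log\sin^2(\theta-\theta')\geq0,\qquad x=\tan\theta,\ y=\tan\theta'.
\end{equation*}
In the angle variable, $Kg$ is the convolution on $\R/\pi\mathbb{Z}$ of the integrable function
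$-\log\sin^2$ with the function $(1+y^2)g(y)$, which is bounded by a multiple of $\|g\|_E$. By the
Arzel\`a-Ascoli theorem, $K$ is compact from $E$ to the space $C_\mathrm{b}$ of bounded continuous functions.
Also $c_0=\int\dd x\,k(x,y)/(1+x^2)$ does not depend on $y$. For $h\in C_\mathrm{b}$ put
\begin{equation*}
\varrho[h]=P\,I^{-1}\ee^{-V+P\psi-h},\qquad I=\int\ee^{-V+P\psi-h}.
\end{equation*}
If $h=K\varrho[h]$, then $\varrho=\varrho[h]$ has mass $P$ and solves \eqref{EL} with
$\lambda=\log(P/I)-\int\psi\varrho$.
\medskip\\
(i) \textit{Existence}. The map $h\mapsto K\varrho[h]$ is continuous and preserves the nonempty closed convex
set $S=\{h\in C_\mathrm{b}: h\geq0,\ \int h/(1+x^2)=c_0P\}$. On $S$, Jensen's inequality gives
\begin{equation*}
\log I\geq-\int_0^1(V+h)\geq-\int_0^1V-2c_0P .
\end{equation*}
Hence $\varrho[S]$ is bounded in $E$ and $K\varrho[S]$ is relatively compact. By Schauder's theorem
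\cite{De85}, a continuous self-map of such a set $S$ with relatively compact range has a fixed point.
\medskip\\
(ii) \textit{Minimality and uniqueness}. Let $\varrho$ come from any fixed point, and let $\sigma$ have mass
$P$ and lie in the domain of $\cF$. By \eqref{EL},
\begin{equation}\label{convex}
\cF(\sigma)-\cF(\varrho)=\int\sigma\log(\sigma/\varrho)-\int(\sigma-\varrho)\,U(\sigma-\varrho).
\end{equation}
The mixed terms converge absolutely, because $2\big|\log|x-y|\big|\leq k(x,y)+\psi(x)+\psi(y)$ and $K\varrho$
is bounded. Letting $\eta\to0$ in \eqref{neg}, by dominated convergence, shows that $\int g\,Ug\leq0$ for
$g=\sigma-\varrho$, and likewise for every $g\in E$ with $\int g=0$. The relative entropy in \eqref{convex}
is positive unless $\sigma=\varrho$. Thus $\varrho$ is the unique minimizer.
\medskip\\
(iii) \textit{Analyticity}. Replace $V$ by $V+f$. Near a fixed point and near $f=0$ the map
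$(h,f,P)\mapsto\varrho[h]\in E$ is analytic, since the exponential series converges in $E$ when the increment
of the exponent has small $\|\cdot\|_V$ norm. The $h$-derivative of $h-K\varrho[h]$ is
\begin{equation*}
\phi\mapsto\phi+Kg,\qquad g=\varrho\,(\phi-\bar\phi),\quad\bar\phi=P^{-1}\!\int\varrho\,\phi ,
\end{equation*}
which is the identity plus a compact operator on $C_\mathrm{b}$. If $\phi+Kg=0$, then $\int g=0$ implies
\begin{equation*}
0=\int g\,(\phi+Kg)=\int\varrho\,(\phi-\bar\phi)^2-2\int g\,Ug\geq\int\varrho\,(\phi-\bar\phi)^2 .
\end{equation*}
So $g=0$ and $\phi=0$. By the Fredholm alternative the derivative is invertible. The analytic implicit
function theorem \cite{De85} then provides a local branch of fixed points which is analytic in $(f,P)$.
By (ii) this branch yields the minimizers. \hfill$\Box$
\bigskip\\
\textit{Proof of Proposition 3.2}. The formula is due to Dumitriu and Edelman \cite{DE02}. As in Forrester
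and Rains \cite{FR06}, we compute the Jacobian directly. All determinants are taken in absolute value. Set
$u_k=a_k^2$ and $\chi_k(z)=\det(z-T_k)$, with $\chi_0=1$. Then
\begin{equation}\label{three}
\chi_{k+1}=(z-b_{k+1})\chi_k-u_k\chi_{k-1},\qquad
\frac{\chi_{n-1}(z)}{\chi_n(z)}=\sum_{i=1}^n\frac{w_i}{z-x_i},
\end{equation}
where $\sum_iw_i\delta_{x_i}$ is the spectral measure of $T_n$ at site $n$. It is classical that
$(b,u)\mapsto(x,w)$ is a bijection from $\R^n\times(0,\infty)^{n-1}$ onto
$\{x_1<\dots<x_n,\ w_i>0,\ \sum_iw_i=1\}$, the inverse being Gram-Schmidt orthogonalization. We write
$\Delta=\prod_{i<j}|x_i-x_j|$, so that $\prod_i|\chi_n'(x_i)|=\Delta^2$.

Let $R_k$ be the product of $|\chi_k|$ over the zeros of $\chi_{k+1}$. It is also the product of
$|\chi_{k+1}|$ over the zeros of $\chi_k$, whence $R_k=u_k^kR_{k-1}$ by the recursion. Since
$\chi_{n-1}(x_i)=w_i\chi_n'(x_i)$,
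\begin{equation}\label{res}
\prod_{k=1}^{n-1}u_k^k=R_{n-1}=\Delta^2\prod_{i=1}^nw_i .
\end{equation}

Let $\dd\chi$ be Lebesgue measure on the lower coefficients of a monic polynomial. For fixed $\chi_k$, the map
$(b_{k+1},u_k,\chi_{k-1})\mapsto\chi_{k+1}$ is triangular with Jacobian $u_k^{k-1}$. By induction,
$\dd\chi_n\,\dd\chi_{n-1}=\prod_ku_k^{k-1}\,\dd u\,\dd b$. On the spectral side $\dd\chi_n=\Delta\,\dd x$. For
fixed $x$, the linear map $w\mapsto\sum_iw_i\chi_n(z)/(z-x_i)$ has determinant $\Delta$. Indeed, followed by
evaluation at the $x_i$, which has determinant $\Delta$, it becomes diagonal with determinant $\Delta^2$. The
leading coefficient of the image is $\sum_iw_i$, so $\dd\chi_{n-1}=\Delta\,\dd w$ with
$\dd w=\dd w_1\cdots\dd w_{n-1}$. Using $\dd r_k=\dd u_k/u_k$ and \eqref{res}, we conclude that
\begin{equation*}
\dd r\,\dd b=\frac{\dd x\,\dd w}{w_1\cdots w_n},\qquad
\exp\Big[-\sum_{k=1}^{n-1}k\eps\,r_k\Big]=\Delta^{2\eps}\prod_{i=1}^nw_i^\eps .
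\end{equation*}
The Dirichlet integral over $w$ equals $\Gamma(\eps)^n/\Gamma(n\eps)$, and removing the order of the $x_i$
contributes $1/n!$. \hfill$\Box$

\end{document}
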